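# On the Least Height of the Multivariate Zenga Surface: An Asymptotically Sharp Bound and Flat Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate Zenga surface of Shifna and Sunoj compares the quantiles of a population with those of the distribution of the total product $Y=X_1\cdots X_n$. We determine how low this surface can be when $Y$ is unequally distributed. For every $n\ge2$ we construct absolutely continuous distributions whose surface equals any prescribed constant in $(0,1)$, while the Gini and Zenga indices of $Y$ are arbitrarily close to one. If either index is at least a fixed $\gamma\in(0,1)$ and each $\log X_i$ has variance at most $V$, the infimum of the height of the surface is asymptotic to $\log^2(1-\gamma)/((n-1)\log V)$ as $V\to\infty$. In the bivariate case, the surface is non-negative for all continuous marginals with a finite product moment exactly when the copula is right tail increasing. Under that condition, and with integrable logarithms, the height is at least half the Zenga index of $Y$.

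## 1. Introduction

An inequality curve should be close to its egalitarian position only when the population is close to equality. The curve of Zenga (1984) has this property. Let $Y>0$ have finite mean $\mu$ and quantile function $Q_Y$, and let $Q_Y^{(1)}$ be the quantile function of its first moment distribution $\mu^{-1}y\,dF_Y(y)$. The curve and its index are

$$Z_Y(u)=1-\frac{Q_Y(u)}{Q_Y^{(1)}(u)},\qquad \xi(Y)=\int_0^1Z_Y(u)\,du. \tag{1.1}$$

The curve is non-negative, and if it stays below $h$ then $\xi(Y)\le h$.

Shifna and Sunoj (2026) extended (1.1) to a vector $(X_1,\dots,X_n)$, using the conditional quantile functions of Vineshkumar and Nair (2019). Their surface $Z(\mathbf u)$ compares the population with the distribution of shares in the total product $Y=X_1\cdots X_n$. For $n=2$, their Theorem 2.1 states that $0\le Z<1$, and their Theorem 2.2 states that $Z$ vanishes identically only for a degenerate distribution. It is natural to ask whether the latter can be made quantitative. Does a low surface force the product to be almost equally distributed?

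The closest earlier work concerns size bias, as the passage to the first moment distribution is called in probability. Ghosh and Goldstein (2011) and Arratia and Baxendale (2015) proved concentration for a variable that is within a bounded distance of its size-biased version. Ghosh and Işlak (2013) treated vectors biased by one coordinate at a time. The univariate distributions with a constant curve (1.1) are those which size bias merely rescales; see Vardi et al. (1981), Pakes (1996) and the survey of Arratia et al. (2019). Multivariate weighted distributions were studied by Jain and Nanda (1995) and Nair and Sunoj (2003). A bound on $Z$ constrains only a product of conditional quantiles, so it does not supply the bounded couplings used in the concentration results. We know of no earlier quantitative relation between the height of $Z$ and the inequality of $Y$ for $n\ge2$.

The objective of this paper is to find that relation, with its exact leading constant. Fix $n\ge2$ and $0<\gamma<1$. Let $H_n(V,\gamma)$ be the infimum of $\sup_{\mathbf u}Z(\mathbf u)$ over absolutely continuous positive vectors with $E(Y)<\infty$, $\xi(Y)\ge\gamma$ and $\operatorname{Var}(\log X_i)\le V$ for all $i$. We prove that

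$$H_n(V,\gamma)\sim\frac{\log^2(1-\gamma)}{(n-1)\log V}\qquad(V\to\infty). \tag{1.2}$$

The same formula holds with the Gini index in place of $\xi$. Thus the perfect equality theorem has no stable version that is uniform over all distributions, and a bound on the variances of the logarithms restores only logarithmic stability. The distributions that attain (1.2) have finite moments of all positive orders. Each has exactly the same surface as a nearly egalitarian lognormal distribution.

Along the way we correct the two theorems quoted above. For continuous marginals, the surface vanishes exactly when the *product* is constant. Its non-negativity requires an additional assumption, and we identify the copulas that guarantee it.

Section 2 contains the definitions. Section 3 proves the lower bound in (1.2), Section 4 constructs the flat surfaces, and Section 5 shows that they attain the bound. Section 6 treats non-negativity in the bivariate case and gives two conditions under which a low surface does imply near equality of $Y$.

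## 2. First moment distribution and the height of the Zenga surface

Throughout, $n\ge2$ and $d=n-1$. We call $\mathbf X=(X_1,\dots,X_n)$ *admissible* if its components are positive, its marginal distribution functions are continuous, and $Y=X_1\cdots X_n$ has finite mean $\mu$. The first moment distribution is the law of $\mathbf X$ under

$$P^{(1)}(A)=\mu^{-1}E(Y1_A).$$

A superscript $(1)$ always means that a quantity is computed under $P^{(1)}$. We write $\bar F(\mathbf x)=P(X_1>x_1,\dots,X_n>x_n)$.

For $\mathbf u\in(0,1)^n$, the quantile vector $Q(\mathbf u)=(q_1,\dots,q_n)$ is defined recursively by

$$q_j=\inf\{x:P(X_j\le x\mid X_1>q_1,\dots,X_{j-1}>q_{j-1})\ge u_j\}.$$

These are the functions $Q_1,Q_{21},\dots,Q_{n\cdots1}$ of Shifna and Sunoj (2026). For $n\ge3$ we read the thresholds in their recursion as the preceding components of the quantile vector. The conditional distributions have no atoms, so

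$$\bar F(Q(\mathbf u))=\prod_{j=1}^n(1-u_j)=\bar F^{(1)}(Q^{(1)}(\mathbf u)). \tag{2.1}$$

**Definition 2.1.** The Zenga surface of an admissible vector and its *height* are

$$Z(\mathbf u)=1-\frac{q_1\cdots q_n}{q_1^{(1)}\cdots q_n^{(1)}},\qquad H=\sup_{\mathbf u\in(0,1)^n}Z(\mathbf u).$$

The surface is *flat* if it is constant.

**Example 2.1.** Let $(\log X_1,\dots,\log X_n)$ be normal with positive definite covariance matrix $\Sigma$. Under $P^{(1)}$ this vector is translated by $\Sigma\mathbf 1$. Hence $Z\equiv1-e^{-c}$, where $c=\mathbf 1^\top\Sigma\mathbf 1=\operatorname{Var}(\log Y)$. The same calculation for $Y$ gives $\xi(Y)=1-e^{-c}$. So for lognormal vectors the height equals the Zenga index of the product.

The Gini index is $G(Y)=1-\mu^{-1}E\min(Y,Y')$, where $Y'$ is an independent copy of $Y$. From now on $J$ denotes either $G$ or $\xi$. The following lemma lets us treat them together.

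**Lemma 2.1.** *For every $y\ge1$,*

$$\frac1y-2P^{(1)}(Y>y\mu)\ \le\ 1-J(Y)\ \le\ \frac1y+2P^{(1)}(Y\le y\mu).$$

*Proof.* We may take $\mu=1$. Put $\varepsilon=P^{(1)}(Y>y)$.

If $Y,Y'\le y$, then $\min(Y,Y')\ge YY'/y$. Hence $1-G\ge(1-\varepsilon)^2/y\ge1/y-2\varepsilon$. The upper bound follows by taking expectations in

$$\min(Y,Y')\le YY'/y+Y1_{\{Y\le y\}}+Y'1_{\{Y'\le y\}}.$$

Next, $Q_Y^{(1)}(u)\le y$ exactly when $u\le1-\varepsilon$. Also $\int_{1-\varepsilon}^1Q_Y\le y\varepsilon+E(Y;Y>y)=y\varepsilon+\varepsilon$. Therefore

$$1-\xi\ge\frac1y\int_0^{1-\varepsilon}Q_Y\ge\frac1y-2\varepsilon.$$

Finally, $Q_Y/Q_Y^{(1)}$ is at most $1$ everywhere and at most $Q_Y/y$ on $(1-\varepsilon,1)$. Thus $1-\xi\le(1-\varepsilon)+1/y$. ∎

## 3. A lower bound for the height

A low surface forces the upper orthants on which the product is large to have small probability. The iteration in the proof adapts Lemma 2.1 of Arratia and Baxendale (2015) from half-lines to orthants.

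**Theorem 3.1 (Orthant bound).** *Let $\mathbf X$ be admissible with $H\le1-e^{-c}$, where $c>0$. If $z\ge0$ and $\mathbf x\in(0,\infty)^n$ satisfies $x_1\cdots x_n\ge\mu e^z$, then*

$$\bar F(\mathbf x)\le e^{-z^2/(2c)}.$$

*Proof.* For real $z$, let $\Psi(z)$ be the supremum of $\bar F(\mathbf x)$ over positive $\mathbf x$ with $x_1\cdots x_n\ge\mu e^z$. We first show that

$$\Psi(z)\le e^{-z}\Psi(z-c). \tag{3.1}$$

Take such an $\mathbf x$ with $\bar F(\mathbf x)>0$, and let $O=\{X_i>x_i\text{ for all }i\}$. Since $Y>\mu e^z$ on $O$, we have $P^{(1)}(O)\ge e^z\bar F(\mathbf x)$.

Fix $0<\varepsilon<P^{(1)}(O)/n$. Write $A_j=\{X_i>q_i^{(1)}\text{ for }i\le j\}$, with $A_0$ the whole space. Choose $u_1,\dots,u_n$ successively so that

$$P^{(1)}(A_j)=(1-u_j)P^{(1)}(A_{j-1})=P^{(1)}(A_{j-1}\cap\{X_j>x_j\})-\varepsilon.$$

To see that this is possible, suppose that $P^{(1)}(O\setminus A_{j-1})\le(j-1)\varepsilon$. The right side is then positive, so the equation defines $u_j\in(0,1)$. It forces $q_j^{(1)}>x_j$, and it gives $P^{(1)}(O\setminus A_j)\le j\varepsilon$, which continues the induction.

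For this $\mathbf u$ we have $\prod_jq_j\ge e^{-c}\prod_jq_j^{(1)}\ge\mu e^{z-c}$. By (2.1),

$$\Psi(z-c)\ge\bar F(Q(\mathbf u))=P^{(1)}(A_n)\ge e^z\bar F(\mathbf x)-n\varepsilon.$$

Letting $\varepsilon\to0$ proves (3.1). Since $\Psi\le1$, iteration gives, for $z\ge0$,

$$\Psi(z)\le\exp\Big(-\sum_{j=0}^{\lfloor z/c\rfloor}(z-jc)\Big)\le\exp\Big(-\int_0^{z/c}(z-ct)\,dt\Big)=e^{-z^2/(2c)}.\qquad∎$$

**Corollary 3.2 (Perfect equality).** *For an admissible vector, the following are equivalent: $Z\le0$ everywhere; $Z\equiv0$; $Y$ is almost surely constant.*

*Proof.* If $Y$ is constant, then $P^{(1)}=P$ and $Z\equiv0$. Suppose that $Z\le0$. Letting $c\to0$ in Theorem 3.1 gives $\bar F(\mathbf x)=0$ whenever $x_1\cdots x_n>\mu$. Countably many such orthants cover $\{Y>\mu\}$. Thus $Y\le\mu=E(Y)$ almost surely, and $Y=\mu$. ∎

For instance, $X_2=1/X_1$ gives $Z\equiv0$ without either component being degenerate. The equality that the surface detects is that of the product.

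**Theorem 3.3 (Lower bound).** *Let $0<\gamma<1$ and $0<\kappa<\log^2(1-\gamma)/d$. There is $V_0=V_0(n,\gamma,\kappa)$ such that, for $V\ge V_0$, every admissible vector with $J(Y)\ge\gamma$ and $\operatorname{Var}(\log X_i)\le V$ for $i\le d$ satisfies*

$$H>\frac{\kappa}{\log V}.$$

*Proof.* Put $M=-\log(1-\gamma)$. Choose $z_0>\sqrt{d\kappa}$ and $\eta>0$ with $z_0+n\eta<M$, and let $c=z_0^2/(d\log V)$. For large $V$ we have $\kappa/\log V\le1-e^{-c}$. It therefore suffices to obtain a contradiction from $H\le1-e^{-c}$.

Let $W=\log(Y/\mu)$, and let $p$ be a positive integer. Take the cube of side $2p\eta$ centred at the mean of $(\log X_1,\dots,\log X_d)$. By Chebyshev's inequality, its complement has probability at most $dV/(p\eta)^2$.

Divide the cube into $(2p)^d$ cells $\prod_i(s_i,s_i+\eta]$. On such a cell, $W>z+d\eta$ implies

$$X_i>e^{s_i}\quad(i\le d),\qquad X_n>\mu e^{z-s_1-\dots-s_d}.$$

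This is an orthant whose corner has product $\mu e^z$. Theorem 3.1 yields

$$P(W>z+d\eta)\le\frac{dV}{(p\eta)^2}+(2p)^de^{-z^2/(2c)},\qquad z\ge0.$$

Take $z=\theta z_0$ with $\theta\ge1$, and $p=\lceil V^{\theta/2}\rceil$. With $B_0=d\eta^{-2}+4^d$, we obtain

$$P(W>\theta z_0+d\eta)\le d\eta^{-2}V^{1-\theta}+4^dV^{-d\theta(\theta-1)/2}\le B_0V^{-(\theta-1)/2}.$$

Now put $y=e^{z_0+n\eta}$ and split $\{W>\log y\}$ into intervals of length $\eta$. Then

$$P^{(1)}(Y>y\mu)\le\sum_{j\ge1}ye^{j\eta}P(W>z_0+j\eta+d\eta)\le B_0y\sum_{j\ge1}\big(e^{\eta}V^{-\eta/(2z_0)}\big)^j.$$

The last expression tends to zero as $V\to\infty$ and does not depend on the distribution. Since $1/y>e^{-M}=1-\gamma$, Lemma 2.1 gives $J(Y)<\gamma$ for large $V$, a contradiction. ∎

## 4. Distributions with a flat Zenga surface

The preceding proof suggests spreading the individuals with a large product over very many orthants. We do this in logarithmic coordinates $(s,t)$, along the lines on which $s+t$ is constant. The first step is a sequence of planar measures in which weighting one term by $e^{s+t}$ reproduces the preceding term, once the corners of the orthants are moved along those lines.

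Fix $L\ge1$ and put

$$\tau(s)=s+L\min(s,1),\qquad s\ge0.$$

This is an increasing homeomorphism of $[0,\infty)$, and $\tau(s+\alpha)\ge\tau(s)+\alpha$ for $\alpha\ge0$. The orbit $\ell_k=\tau^k(1)$, $k\in\mathbb Z$, is

$$\ell_k=(1+L)^k\quad(k\le0),\qquad \ell_k=1+kL\quad(k\ge0).$$

For a measure $\pi$ on the $(s,t)$-plane, write $\pi^*=e^{s+t}\pi$.

**Lemma 4.1.** *There are finite measures $\pi_k$, $k\in\mathbb Z$, on $\{s>0,\ s+t\le0\}$ with the following properties.*

*(i) For all $\sigma\ge0$ and Borel sets $B\subset\mathbb R$,*

$$\pi_{k-1}(s>\sigma,\ t+\sigma\in B)=\pi_k^*(s>\tau(\sigma),\ t+\tau(\sigma)\in B).$$

*(ii) $\pi_k(s>\ell_k)=0$ and $\pi_k(s+t=0)\ge\ell_k$.*

*(iii) The image of $\pi_k$ under $x=-t$ has a density on $(0,\infty)$ lying between $1_{\{x<\ell_{k+1}\}}$ and $\min(1,e^{\ell_{k+1}-x})$. In particular, the total mass $m_k$ of $\pi_k$ satisfies*

$$\ell_{k+1}\le m_k\le\ell_{k+1}+1.$$

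*(iv) The $s$-marginal of $\pi_k$ is absolutely continuous.*

*Proof. Step 1: a class of measures.* Let $\mathcal R$ be the class of lower semicontinuous functions $r:[0,\infty)\times\mathbb R\to[0,1]$ that vanish for $x\le0$ and satisfy

$$r(\sigma+\alpha,x)\le r(\sigma,x),\qquad r(\sigma+\alpha,x-\alpha)\le r(\sigma,x)\qquad(\alpha\ge0). \tag{4.1}$$

This class is closed under increasing limits.

Let $r\in\mathcal R$ and $t<0$. The function $\sigma\mapsto r(\sigma,-t-\sigma)$ is non-increasing, is right-continuous by lower semicontinuity, and vanishes for $\sigma\ge-t$. It therefore equals $\lambda_t((\sigma,\infty))$ for a measure $\lambda_t$ on $(0,-t]$. Define $\pi[r](ds,dt)=\lambda_t(ds)\,dt$. Then

$$\pi[r](s>\sigma,\ -t-\sigma\in B)=\int_Br(\sigma,x)\,dx. \tag{4.2}$$

*Step 2: weighting.* Define

$$r^*(\sigma,x)=\int_0^\infty r\big(\sigma+(x-y)_+,\ \min(x,y)\big)e^{-y}\,dy. \tag{4.3}$$

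For $s+t\le0$ we have $e^{s+t}=\int_0^\infty1_{\{s>-t-y\}}e^{-y}\,dy$. Fubini's theorem then gives

$$\int_{(\sigma,\infty)}e^{s+t}\lambda_t(ds)=r^*(\sigma,-t-\sigma).$$

This identity proves the second inequality in (4.1) for $r^*$. The first inequality, the bounds $0\le r^*\le1$ and the vanishing for $x\le0$ follow from (4.3). Lower semicontinuity follows from Fatou's lemma. Hence $r^*\in\mathcal R$ and $\pi[r^*]=\pi[r]^*$.

Now put

$$(\mathcal Ar)(\sigma,x)=r^*(\tau(\sigma),x).$$

Then $\mathcal Ar\in\mathcal R$, because $\tau$ is continuous and increasing and

$$r^*(\tau(\sigma+\alpha),x-\alpha)\le r^*(\tau(\sigma)+\alpha,x-\alpha)\le r^*(\tau(\sigma),x).$$

The operator $\mathcal A$ preserves pointwise order and commutes with increasing limits.

*Step 3: a two-sided orbit.* Let $\rho_k(\sigma,x)=1_{\{x>0,\ \sigma+x<\ell_k\}}$. This function belongs to $\mathcal R$, and $\pi[\rho_k]$ is the image of Lebesgue measure on $(0,\ell_k)$ under $s\mapsto(s,-s)$. By (4.3), $\rho_k^*=\rho_k$.

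If $x>0$ and $\sigma+x<\ell_k$, then $\tau(\sigma)+x\le\tau(\sigma+x)<\ell_{k+1}$. Thus $\mathcal A\rho_{k+1}\ge\rho_k$. It follows that $\mathcal A^j\rho_{k+j}$ increases with $j$ to a limit $r_k\in\mathcal R$, and

$$r_k\ge\rho_k,\qquad \mathcal Ar_k=r_{k-1}.$$

We set $\pi_k=\pi[r_k]$.

*Step 4: the four properties.* Property (i) follows from (4.2) and $\mathcal Ar_k=r_{k-1}$.

If $r$ vanishes for $\sigma\ge\ell_{k+1}$, then $\mathcal Ar$ vanishes for $\sigma\ge\ell_k$. Hence $r_k$ vanishes for $\sigma\ge\ell_k$. Also $\rho_k\le r_k\le1_{\{x>0\}}$, so for $0<-t<\ell_k$ the measure $\lambda_t$ is a unit mass at $-t$. This proves (ii).

The density in (iii) is $r_k(0,x)=r_{k+1}^*(0,x)$, which is at least $\rho_{k+1}(0,x)$. In (4.3) only $y>x-\ell_{k+1}$ contributes to it, which gives the upper bound. In particular, $\pi_k$ and its approximants are finite measures.

Finally, $\pi^*\le\pi$ for measures on $\{s+t\le0\}$. Applying this $j$ times gives

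$$\pi[\mathcal A^j\rho_{k+j}](\sigma<s\le\sigma')\le\pi[\rho_{k+j}]\big(\tau^j(\sigma)<s\le\tau^j(\sigma')\big)\le\tau^j(\sigma')-\tau^j(\sigma).$$

The map $\tau$ is $(1+L)$-Lipschitz and is a translation on $[1,\infty)$. So if $\sigma\ge\ell_{-i}$ with $i\ge0$, the right side is at most $(1+L)^i(\sigma'-\sigma)$ for every $j$. By (4.2) and monotone convergence, the same bound holds for $\pi_k$. Since $\ell_{-i}\to0$, this proves (iv). ∎

We now mix these measures. The discrete Gaussian weights are those of the classical discrete distributions that are rescaled by size bias (see Arratia et al., 2019).

**Definition 4.1.** Given $a,b,v>0$ and $L\ge1$, put

$$w_k=e^{-bk-ak(k+1)/2},\qquad C=\sum_{k\in\mathbb Z}w_km_k^d.$$

Let $\nu_k$ be the normal distribution with mean $b+ak-v/2$ and variance $v$. Choose an integer $K$ with $P(K=k)=w_km_k^d/C$. Given $K=k$, let $(S_1,T_1),\dots,(S_d,T_d)$ and $N$ be independent, each pair having law $\pi_k/m_k$ and $N$ having law $\nu_k$. Define

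$$X_i=e^{S_i}\quad(i\le d),\qquad X_n=e^{N+T_1+\dots+T_d}.$$

**Theorem 4.2 (Flatness).** *This vector is absolutely continuous and has finite moments of all positive orders. It satisfies $E(Y)=1$ and*

$$Z(\mathbf u)=1-e^{-(a+v)}\qquad\text{for all }\mathbf u\in(0,1)^n.$$

*Moreover, for $b'<b$,*

$$P^{(1)}(Y\le e^{b'})\le1-\Big[\Big(1+\frac1L\Big)^d+\frac{2^dD}{L^d}\Big]^{-1}+\frac{v}{(b-b')^2}, \tag{4.4}$$

*where $D=(1+2/a)\,e^{b+b^2/(2a)}$.*

*Proof.* Given $K$, the variables $S_i$ are independent and absolutely continuous. Given $K$ and all the pairs, $\log X_n$ is normal. Hence $\mathbf X$ is absolutely continuous.

We have $X_i\le e^{\ell_K}$ for $i\le d$ and $X_n\le e^N$. The numbers $\ell_k$ and $m_k$ grow at most linearly in $|k|$, while $w_k$ has Gaussian decay. So $C$ and all the positive moments are finite.

Put $c=a+v$, and let $\nu_k^+$ be $\nu_k$ translated by $c$. Completing the square gives $e^x\nu_k(dx)=e^{b+ak}\nu_{k-1}^+(dx)$. Also $w_ke^{b+ak}=w_{k-1}$, and $Y=\exp(N+\sum_i(S_i+T_i))$. Therefore the measure $P$ on $\{K=k-1\}$ and the measure $Y\cdot P$ on $\{K=k\}$ are, respectively,

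$$\frac{w_{k-1}}C\,\pi_{k-1}^{\otimes d}\otimes\nu_{k-1}\qquad\text{and}\qquad\frac{w_{k-1}}C\,(\pi_k^*)^{\otimes d}\otimes\nu_{k-1}^+. \tag{4.5}$$

Apply Lemma 4.1(i) to each of the $d$ factors and sum over $k$. For $\sigma_1,\dots,\sigma_d\ge0$ and real $z$, we get

$$\begin{aligned}&P\Big(S_i>\sigma_i\text{ for all }i,\ \ \log X_n+\sum_i\sigma_i>z\Big)\\&\qquad=E\Big(Y;\ S_i>\tau(\sigma_i)\text{ for all }i,\ \ \log X_n+\sum_i\tau(\sigma_i)>z+c\Big).\end{aligned} \tag{4.6}$$

Let $z\to-\infty$. The case $\sigma_1=\dots=\sigma_d=0$ gives $E(Y)=1$. The general case shows that the law of $(S_1,\dots,S_d)$ under $P^{(1)}$ is that of $(\tau(S_1),\dots,\tau(S_d))$ under $P$. Consequently

$$\log q_i^{(1)}=\tau(\log q_i)\qquad(i\le d).$$

Now take $\sigma_i=\log q_i$ in (4.6) and divide by $\prod_{i\le d}(1-u_i)$. The two sides become the conditional survival functions that define $q_n$ and $q_n^{(1)}$, with translated arguments. Equating their $u_n$-quantiles gives

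$$\sum_{j=1}^n\log q_j^{(1)}=c+\sum_{j=1}^n\log q_j,$$

that is, $Z\equiv1-e^{-c}$.

It remains to prove (4.4). For $i\ge0$, the inequality $bi-ai^2/2\le b^2/(2a)$ gives

$$w_{-1-i}\le e^{b+b^2/(2a)}e^{-ai/2},\qquad\text{so that}\qquad\sum_{k<0}w_k\le D. \tag{4.7}$$

Let $C_+=\sum_{k\ge0}w_k\ell_{k+1}^d$. By Lemma 4.1(iii),

$$L^d\le C_+\le C\le(1+1/L)^dC_++2^dD. \tag{4.8}$$

Consider the event $\mathcal E=\{K\ge1,\ S_i+T_i=0\text{ for all }i\}$. By (4.5) and Lemma 4.1(ii), $P^{(1)}(\mathcal E)\ge C_+/C$. On $\mathcal E$ we have $\log Y=N$. Under $P^{(1)}$, given $\mathcal E$ and $K$, the variable $N$ is normal with mean greater than $b$ and variance $v$. Chebyshev's inequality and (4.8) now give (4.4). ∎

**Corollary 4.3.** *For every $n\ge2$ and all $h,\gamma\in(0,1)$, there is an absolutely continuous positive vector, with finite moments of all positive orders, such that*

$$Z\equiv h,\qquad G(Y)\ge\gamma,\qquad\xi(Y)\ge\gamma.$$

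*Proof.* Take $a=v=-\tfrac12\log(1-h)$, and choose $b'$ with $e^{-b'}<1-\gamma$. The right side of (4.4) can be made arbitrarily small by choosing first $b$ and then $L$ large. Apply Lemma 2.1 with $y=e^{b'}$. ∎

By Example 2.1, the single surface $Z\equiv0.01$ thus belongs both to a distribution with $\xi(Y)=0.01$ and to one with $\xi(Y)\ge0.99$. No summary of the surface can distinguish them. This applies in particular to the bivariate Zenga index $\iint Z$ of Shifna and Sunoj (2026).

## 5. Sharpness of the lower bound

**Theorem 5.1 (Least height).** *Fix $n\ge2$, $\gamma\in(0,1)$ and $J\in\{G,\xi\}$. Let $H_n(V,\gamma)$ be the infimum of the height over absolutely continuous admissible vectors with $J(Y)\ge\gamma$ and $\operatorname{Var}(\log X_i)\le V$ for all $i$. Then*

$$\lim_{V\to\infty}H_n(V,\gamma)\log V=\frac{\log^2(1-\gamma)}{n-1}.$$

*The limit is unchanged if absolute continuity is dropped. It is also unchanged if the vectors are required to have a flat surface and finite moments of all positive orders.*

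*Proof.* Theorem 3.3 gives the lower bound for the largest of these classes. We prove the upper bound for the smallest.

Fix $b>b'>-\log(1-\gamma)$. For $0<a\le1$, use Definition 4.1 with

$$v=a^2,\qquad L^d=a^{-2}e^{b^2/(2a)}.$$

Then $D/L^d=e^b(a^2+2a)$. As $a\to0$ we have $L\to\infty$, and the right side of (4.4) tends to zero. By Lemma 2.1, $J(Y)\ge\gamma$ for all small $a$.

We next bound the variances. The implied constants below depend only on $n$ and $b$. Lemma 4.1(iii) gives

$$\int t^2\,d\pi_k\le2(\ell_{k+1}+1)^3.$$

For $k<0$ we have $\ell_{k+1}+1\le2$. For $k\ge0$ we have $\ell_{k+1}+1\le(k+3)L$ and $w_k\le e^{-bk}$. Using $0<S_i\le-T_i$, (4.7) and $C\ge L^d$, we obtain

$$E(S_i^2)\le E(T_i^2)\le\frac2{L^d}\Big(2^{d+2}D+L^{d+2}\sum_{k\ge0}(k+3)^{d+2}e^{-bk}\Big)=O(L^2).$$

In the same way,

$$E(K^2)\le2^de^ba^2\sum_{i\ge0}(i+1)^2e^{-ai/2}+\sum_{k\ge0}k^2(k+3)^de^{-bk}=O(1/a).$$

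Hence $E(N^2)=v+E(b+aK-v/2)^2=O(1)$. There is therefore a constant $B_1=B_1(n,b)$ with $\operatorname{Var}(\log X_i)\le B_1L^2$ for all $i\le n$.

For large $V$, choose $a$ so that $B_1L^2=V$. Then $a\to0$ as $V\to\infty$, and

$$\log V=\frac{b^2}{da}+O\Big(\log\frac1a\Big).$$

By Theorem 4.2 the surface is flat, with height at most $a+a^2$. So its height, multiplied by $\log V$, is at most $b^2/d+o(1)$. Letting $b$ decrease to $-\log(1-\gamma)$ completes the proof. ∎

## 6. Properties of $Z(u_1,u_2)$ under additional conditions

Let $n=2$. Following Esary and Proschan (1972), we say that $X_2$ is *right tail increasing* (RTI) in $X_1$ if $P(X_2>y\mid X_1>x)$ is non-decreasing in $x$ for every $y$. For continuous marginals this is a property of the copula.

Shifna and Sunoj (2026) assume RTI when bounding their second surface, which is built from partial means, but not when bounding $Z$. The next theorem shows that it is the exact condition on the copula that their bound $Z\ge0$ needs.

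**Theorem 6.1 (Non-negativity).** *Let $(U_1,U_2)$ have uniform marginals on $(0,1)$. The following are equivalent.*

*(i) $U_2$ is RTI in $U_1$.*

*(ii) Every admissible vector with the copula of $(U_1,U_2)$ satisfies $Z\ge0$ everywhere.*

*Under (i), each such vector satisfies $q_1^{(1)}\ge q_1$ and $q_2^{(1)}\ge q_2$.*

*Proof.* Assume (i). For $t>0$ with $P(X_1>t)>0$, put

$$g(t)=E(X_2\mid X_1>t),\qquad P_t(A)=\frac{E(X_21_A\mid X_1>t)}{g(t)}.$$

The function $g$ is finite, and it is non-decreasing by RTI. For $x\ge0$,

$$X_11_{\{X_1>x\}}=x1_{\{X_1>x\}}+\int_x^\infty1_{\{X_1>t\}}\,dt.$$

Hence $P^{(1)}(\,\cdot\mid X_1>x)$ is a mixture of the $P_t$ with $t\ge x$, and $P^{(1)}$ is a mixture of the $P_t$ with $t>0$.

Let $P(X_1>x)>0$. If $t\ge x$, then $P_t(X_1>x)=1$. If $t<x$, then

$$P_t(X_1>x)=\frac{g(x)P(X_1>x)}{g(t)P(X_1>t)}\ge P(X_1>x).$$

Thus $q_1^{(1)}\ge q_1$.

Univariate size bias increases a variable stochastically. So for $t\ge q_1^{(1)}$,

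$$P_t(X_2>y)\ge P(X_2>y\mid X_1>t)\ge P(X_2>y\mid X_1>q_1).$$

Mixing over $t$ gives $q_2^{(1)}\ge q_2$, and (ii) follows.

Conversely, suppose that (i) fails. Then for some $y\in(0,1)$ and $0<x<x'<1$, the continuous function $\varphi(t)=P(U_2>y\mid U_1>t)$ satisfies $\varphi(x')<\varphi(x)$. By subdividing $[x,x']$, we may assume that $x'-x<x(1-x)$. Put $\beta=(x'-x)/(1-x)$, so that $0<\beta<x$ and $x'=\beta+(1-\beta)x$. Define

$$X_1=1_{\{U_1>\beta\}}+\varepsilon^2U_1,\qquad X_2=1+\varepsilon U_2.$$

This vector is admissible and has the given copula. Take $u_1=x$, and choose $u_2$ with $\varphi(x')<1-u_2<\varphi(x)$. Then $q_1\ge1$ and $q_2=1+\varepsilon y_0$, where $y_0>y$ does not depend on $\varepsilon$.

As $\varepsilon\to0$, the measure $P^{(1)}$ converges in total variation to $P(\,\cdot\mid U_1>\beta)$. Hence the $u_1$-quantile of $U_1$ under $P^{(1)}$ tends to $x'$, and

$$P^{(1)}(U_2>y\mid X_1>q_1^{(1)})\to\varphi(x')<1-u_2.$$

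For small $\varepsilon$ we therefore have $q_2^{(1)}\le1+\varepsilon y$, and

$$1-Z(u_1,u_2)\ge\frac{1+\varepsilon y_0}{(1+\varepsilon^2)(1+\varepsilon y)}>1.$$

So (ii) fails. ∎

Non-negativity of $Z$ is not by itself enough for stability, since the surfaces in Corollary 4.3 are positive. Each of the following two conditions is enough.

**Theorem 6.2 (Linear bounds).** *Let $(X_1,X_2)$ be admissible with $E|\log X_i|<\infty$ for $i=1,2$, and let $0\le h<1$. Suppose that either*

*(a) $X_2$ is RTI in $X_1$ and $H\le h$, or*

*(b) the surfaces of $(X_1,X_2)$ and of $(X_2,X_1)$ both take all their values in $[0,h]$.*

*Then $\xi(X_1X_2)\le1-(1-h)^2\le2h$.*

*Proof.* Put $c=-\log(1-h)$ and $\delta_i=\log(Q_{X_i}^{(1)}/Q_{X_i})$, where $Q_{X_i}$ and $Q_{X_i}^{(1)}$ are the marginal quantile functions of $X_i$ under $P$ and $P^{(1)}$. In both cases,

$$0\le\delta_1(u_1)+\log(q_2^{(1)}/q_2)\le c. \tag{6.1}$$

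As $u_1\to0$, the conditional laws of $X_2$ converge to its marginal laws. Hence $\log(q_2^{(1)}/q_2)\to\delta_2(u_2)$ for all but countably many $u_2$.

In case (a), both terms in (6.1) are non-negative by Theorem 6.1. Thus $0\le\delta_1,\delta_2\le c$ almost everywhere.

In case (b), let $\alpha_i=\limsup_{u\to0}\delta_i(u)$. From (6.1) and its counterpart for the reversed pair,

$$0\le\alpha_1+\delta_2\le c,\qquad0\le\alpha_2+\delta_1\le c\qquad\text{almost everywhere}.$$

So the $\alpha_i$ are finite, and the first lower bound gives $\alpha_1+\alpha_2\ge0$.

In either case $\delta_1$ and $\delta_2$ are essentially bounded, and $\delta_1+\delta_2\le2c$ almost everywhere. The logarithms are therefore integrable under $P^{(1)}$, and

$$\int_0^1\log\frac{Q_Y^{(1)}}{Q_Y}=E^{(1)}(\log Y)-E(\log Y)=\int_0^1(\delta_1+\delta_2)\le2c.$$

Jensen's inequality gives $1-\xi(Y)\ge e^{-2c}=(1-h)^2$. ∎
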